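\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{known}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\Greedy}{Greedy}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[]{Greedy Matching of Random Points on the Line:\\ the Sharp Constant for the Class of Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $n$ red and $n$ blue points independently and uniformly from $[0,1]$ and match them greedily, closest pair first. We prove that the expected cost is at most $1+o(1)$ times the expected \emph{optimal} cost of the same points dilated by
$$\lambda=\frac{\Gamma(1/4)^2}{4e^{\gamma}\,\Gamma(3/4)^2}=1.2287\dots,$$
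uniformly over all continuous, concave, nondecreasing functions of the distance that vanish at $0$. No smaller dilation works for the whole class. For the cost $|x-y|^p$, $0<p\le 1$, the ratio of the expected costs is thus at most $\lambda^p+o(1)$. The reason is that the optimal cost is itself produced by a greedy algorithm, with a different notion of closeness, and that both algorithms obey the same exact identity of Spitzer type. This identity also gives a series formula for the Barthe--Bordenave constant of the line when $0<p<1/2$.
\end{abstract}

\subjclass[2020]{60D05, 82B44, 90B80}
\keywords{Optimal Transport, Random Assignment, Greedy Matching, Concave Cost}

\maketitle

\section{Introduction}

\subsection{The problem.} Let $X=\{x_1,\dots,x_n\}$ be red points and $Y=\{y_1,\dots,y_n\}$ blue points on the real line. If moving a point a distance $r$ costs $h(r)$, the optimal transport cost is
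$$W_h(X,Y)=\min_{\pi}\sum_{i=1}^n h(|x_i-y_{\pi(i)}|),$$
the minimum being over permutations. We write $W_p^p$ when $h(r)=r^p$. For convex increasing $h$ one simply sorts the points. This paper is about the class
$$\mathcal H=\{h:[0,\infty)\to[0,\infty) \mbox{ continuous, concave, nondecreasing, } h(0)=0\},$$
for which the optimal matching depends on $h$ and has nested edges on many scales. Its geometry was studied by Gangbo and McCann \cite{gangbo}, McCann \cite{mccann}, Delon, Salomon and Sobolevski \cite{delon} and Buklei \cite{buklei}.

From now on, all $2n$ points are independent and uniform in $[0,1]$. Caracciolo, D'Achille, Erba and Sportiello \cite{dyck} bounded $\E W_p^p$ from above by the cost of an explicit matching, the Dyck matching. The asymptotic behavior is as follows.

\begin{known}[Barthe--Bordenave \cite{barthe}, Goldman--Trevisan \cite{goldman}]
If $0<p<1/2$, then $n^{p-1}\,\E W_p^p(X,Y)$ converges to some $\beta_p\in(0,\infty)$. If $1/2<p<1$, then $n^{-1/2}\,\E W_p^p(X,Y)$ converges.
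\end{known}

We know of no earlier formula for $\beta_p$. The bounds
$$2^{-p}\,\Gamma(1+p)\le\beta_p\le\frac{2^p}{(1-2p)\Gamma(1-p)}$$
are recorded in \cite{os}, and their ratio is unbounded as $p\to1/2$.

\subsection{Greedy Matching.} The greedy matching joins the closest red-blue pair, deletes it, and continues with the remaining points. It does not depend on $h$. We denote its cost by $\Greedy_h(X,Y)$, or by $\Greedy_p(X,Y)$ when $h(r)=r^p$. For $p=1$ and adversarial points it can lose a power of $n$, see Reingold and Tarjan \cite{reingold}.

Ottolini and Steinerberger \cite{os} proposed it as a model for optimal transport with very concave cost. They proved a bound valid in every metric space and deduced that $\E\Greedy_p$ has the optimal order $n^{1-p}$ on the line when $p<1/4$. For Poisson points the greedy matching is known as the stable matching. On the line, Holroyd, Pemantle, Peres and Schramm \cite{hpps} showed that a typical edge is longer than $r$ with probability $O(r^{-1/2})$. Holroyd, Janson and W\"astlund \cite{hjw} found the same critical moment $1/2$ for matchings that are optimal for a concave power.

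These results concern orders of magnitude. The experiments in \cite{os} show something stronger: the greedy cost is numerically very close to the optimal one, and the authors ask why the two matchings are so alike. Our purpose is to explain the closeness of the costs and to determine how large the gap can be.

\section{Results}

\subsection{Main Result} Let $\gamma$ be Euler's constant and put
$$c_1=e^{-\gamma/2}=0.74930\dots,\qquad c_2=\frac{2\,\Gamma(3/4)}{\Gamma(1/4)}=0.67597\dots,\qquad \lambda=\frac{c_1^2}{c_2^2}=1.22872\dots$$
On average, being greedy is asymptotically no worse than being optimal in a world where all distances are $23\%$ longer.

\begin{theorem}[Main Result]\label{thm:main}
There is a sequence $\varepsilon_n\to0$ such that, for two independent sets $X,Y$ of $n$ i.i.d.\ uniform points in $[0,1]$ and \emph{every} $h\in\mathcal H$,
$$\E\Greedy_h(X,Y)\le(1+\varepsilon_n)\cdot\E\,W_h(\lambda X,\lambda Y).$$
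The statement becomes false if $\lambda$ is replaced by any smaller positive number.
\end{theorem}

The sequence $\varepsilon_n$ does not depend on $h$. The cost may therefore vary with $n$ and emphasize any range of lengths. Since $h(\lambda r)\le\lambda h(r)$, the ratio $\E\Greedy_h/\E W_h$ never exceeds $\lambda+o(1)$. For powers, homogeneity immediately gives more.

\begin{corollary}\label{cor:power}
For all $0<p\le1$,
$$\E\,W_p^p(X,Y)\le\E\Greedy_p(X,Y)\le(1+\varepsilon_n)\,\lambda^p\cdot\E\,W_p^p(X,Y).$$
\end{corollary}

The asymptotic loss is below $2.1\%$ for $p=0.1$ and below $11\%$ for $p=1/2$. The corollary gives the rate $n^{1-p}$ for all $p<1/2$, as predicted in \cite{os}. It also shows that for uniform random points the greedy matching keeps the optimal rate when $1/2\le p\le1$, where the numerics in \cite{os} had suggested a different scaling. The constant $\lambda$ is sharp for the class $\mathcal H$; we do not claim that $\lambda^p$ is sharp for an individual power.

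\subsection{The optimal cost is greedy.} Read the points from left to right and draw a walk that starts at $0$, steps up at each red point and steps down at each blue point. The points at which it steps between heights $j-1$ and $j$ alternate in color; we call such an alternating sequence a \emph{chain}.

It is well known that $W_h$ is the sum of the optimal costs of the chains \cite{dyck,delon,mccann}. Indeed, if $h$ is strictly concave and strictly increasing, two crossing edges can be improved by exchanging partners, and in a matching without crossings each edge encloses equally many red and blue points. For general $h\in\mathcal H$, add $\epsilon\sqrt r$ and let $\epsilon\to0$.

The greedy matching splits in the same way. The closest red-blue pair never encloses a point that is still present. The points it encloses have therefore been matched among themselves, so the pair lies in one chain.

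Now fix a chain $z_0<\dots<z_k$ with gaps $g_i=z_i-z_{i-1}$. A \emph{price} is a function $D$ of a sequence of gaps of odd length. It defines the following algorithm.

\begin{quote}
\textbf{Greedy algorithm with price $D$.}
\begin{enumerate}
\item Call two remaining points $z_i<z_j$ \emph{neighbors} if no remaining point lies between them. Their price is $D(g_{i+1},\dots,g_j)$.
\item Remove the cheapest pair of neighbors and pay its price.
\item Repeat until at most one point remains.
\end{enumerate}
\end{quote}

The length $L=g_{i+1}+\dots+g_j$ gives the usual greedy matching, and the successive prices are then clearly nondecreasing. The other price we need is the marginal cost
$$D_h(g_{i+1},\dots,g_j)=W_h(z_i,\dots,z_j)-W_h(z_{i+1},\dots,z_{j-1}),$$
where $W_h$ is the optimal red-blue cost of the listed points. Joining $z_i$ to $z_j$ shows that $D_h\le h(L)$.

\begin{proposition}\label{prop:greedy}
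Let $h\in\mathcal H$ be strictly increasing. On any chain, the first $r$ prices paid by the greedy algorithm with price $D_h$ add up to the least cost $C_r$ of a red-blue matching with $r$ edges. The successive prices are positive and nondecreasing.
\end{proposition}

This is a localized form of the Hungarian method. For convex costs on the line, a similar localization underlies the algorithms in \cite{angrick,chapel}.

\begin{proof}
We use two standard facts \cite[Chapter 17]{schrijver}. The sequence $C_r$ is convex, and if $\mathcal M$ is an optimal matching with $r$ edges, then $C_{r+1}-C_r$ is the least net cost of an $\mathcal M$-augmenting path.

Assume inductively that the points remaining after $r$ steps are exactly the unmatched points of an optimal $\mathcal M$ with $r$ edges. No edge of $\mathcal M$ passes over a remaining point, since that point could replace the endpoint of its own color. Hence $\mathcal M$ matches the points between two neighbors among themselves, and does so optimally. Rematching these points together with the two neighbors raises the cost by exactly the price of the pair. It remains to show that $C_{r+1}-C_r$ is at least the smallest price.

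Take a cheapest augmenting path, oriented from its red end to its blue end. Suppose one of its new edges, from a red $x$ to a blue $y$, passes over a remaining point $v$. By symmetry let $v$ be red. The part of the path before $x$ has nonnegative net cost, because switching along it gives another matching with $r$ edges. Replacing this part and the edge $xy$ by the shorter edge $vy$ gives a strictly cheaper augmenting path, which is impossible. So the path passes over no remaining point. Its ends are then neighbors, it stays between them, and its net cost is at least their price. The last claim follows from convexity and $C_1>0$.
\end{proof}

\subsection{An exact formula.} Let $S_m$ denote a sum of $m$ independent exponential variables of mean $1/2$. Multiplying all points by an independent copy of $S_{2n+1}$ makes the spacings independent exponentials of mean $1/2$, independent of the colors. We call this the \emph{rescaled model}. For the cost $r^p$, rescaling just multiplies expectations by $\E S_{2n+1}^p\sim n^p$.

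Let $M$ be the time a simple random walk needs to first move one unit down, and let $T=S_M$. The pair $(M,T)$ describes the number of spacings and the length of one gap of a chain. Let $(M_i,T_i)$ be independent copies.

For odd $k$, place $k$ points on a \emph{circle} with gaps $T_1,\dots,T_k$. Run the greedy algorithm with price $D$ on the circle until one point is left. Cut the circle at that point and let $\zeta_k$ be the price of the resulting sequence of $k$ gaps. For $D=L$ we have $\zeta_k=T_1+\dots+T_k$. For $D=D_h$ we have $\zeta_1=h(T_1)$ and, if $T_2$ is the smallest of three gaps,
$$\zeta_3=\min\{h(T_1)-h(T_2)+h(T_3),\ h(T_1+T_2+T_3)\}.$$
For odd $m$, define the finite sum
$$a_m(t)=\sum_{k\ \mathrm{odd}}\frac2k\,\P(M_1+\dots+M_k=m,\ \zeta_k>t).$$

\begin{theorem}\label{thm:exact}
Let $D=L$, or $D=D_h$ with $h\in\mathcal H$ strictly increasing. Let $U_n(t)$ be the expected number of prices larger than $t$ that are paid on all chains of the rescaled model. For all $n\geq1$ and $t\ge0$,
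\begin{equation}\label{eq:exact}
U_n(t)=2^{2n-1}\binom{2n}{n}^{-1}\sum_{j<2n}[w^j]\ \sinh\Big(\sum_{m\ \mathrm{odd}}a_m(t)\,w^m\Big),
\end{equation}
where $[w^j]$ is the coefficient of $w^j$. Moreover $a_m(0)=1/m$, and
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac{U_n(t)}{n}=u(t):=\exp\Big(-\sum_{k\ \mathrm{odd}}\frac2k\,\P(\zeta_k\le t)\Big).
\end{equation}
\end{theorem}

We use the superscripts $\gr$ for $D=L$ and $h$ for $D=D_h$. By Proposition~\ref{prop:greedy}, the expected optimal cost in the rescaled model is exactly $\int_0^\infty U_n^h(t)\,dt$. For the greedy matching, $\zeta_k$ has the law of $S_m$ given $M_1+\dots+M_k=m$. Since $S_m$ has density $2^mx^{m-1}e^{-2x}/(m-1)!$, we get
\begin{equation}\label{eq:gr}
a_m^{\gr}(t)=\frac{\P(S_m>t)}{m},\qquad u^{\gr}(t)=\exp\Big(-\int_0^t\frac{1-e^{-4x}}{2x}\,dx\Big).
\end{equation}

On a single chain with independent gaps, the algorithm with price $L$ is the coarsening model solved by Bray, Derrida and Godr\`eche \cite{bray}, and the formula for $u^{\gr}$ is in essence their solution for the gap law $T$. The point of Theorem~\ref{thm:exact} is that the optimal matching obeys the same identity, for every $n$. Its form and the use of cyclic shifts follow Spitzer \cite{spitzer}. The selection of one shift of a word of odd length resembles Scholtz's construction of comma-free codes \cite{scholtz}.

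\begin{corollary}\label{cor:beta}
Let $0<p<1/2$ and define $\zeta_k$ using $D_h$ with $h(r)=r^p$. Then
$$\beta_p=\int_0^\infty\exp\Big(-\sum_{k\ \mathrm{odd}}\frac2k\,\P(\zeta_k\le t)\Big)\,dt.$$
Moreover, $\lambda^{-p}\kappa_p\le\beta_p<\kappa_p$, where $\kappa_p=\int_0^\infty pt^{p-1}u^{\gr}(t)\,dt$.
\end{corollary}

Each term of the series is a finite-dimensional integral, for which we have no closed form in general. Replacing $\zeta_k$ by its upper bound $(T_1+\dots+T_k)^p$ for all $k>k_0$ gives upper bounds that decrease to $\beta_p$ as $k_0\to\infty$. The first of them, $k_0=1$, is the greedy constant $\kappa_p$. In this sense the greedy cost is the first approximation in a convergent scheme for the optimal cost.

\subsection{Truncated costs.} Every $h\in\mathcal H$ is a superposition of the costs $\min(r,t)$ with $0<t\le\infty$. As in other problems of simultaneous approximation \cite{goel}, these are the ones to understand. Use the superscript $\lin$ for the price $D_h$ with $h(r)=r$.

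On a chain with $N$ pairs, the optimal cost for $\min(r,t)$ is $\min_j(C_j+(N-j)t)$, with $C_j$ taken for the linear cost. By Proposition~\ref{prop:greedy}, this is the sum of the linear prices, each truncated at $t$. In the rescaled model, the expected greedy and optimal costs for $\min(r,t)$ are therefore
$$G_n(t)=\int_0^tU_n^{\gr}(s)\,ds\qquad\mbox{and}\qquad O_n(t)=\int_0^tU_n^{\lin}(s)\,ds.$$
The limit of $G_n(t)/n$ is $G(t)=\int_0^tu^{\gr}(s)\,ds$. The limit of $O_n(t)/n$ turns out to be a capacity. For $y\in L^2[0,t]$ let
$$\mathcal E(y)=\int_0^ty^2+\int_0^t\!\!\int_0^tK(x-x')\,y(x)y(x')\,dx\,dx',\quad K(x)=\frac1{2\pi}\int_0^4e^{-r|x|}\sqrt{\frac{4-r}{r}}\,dr,$$
and let $1/\Capa(t)$ be the minimum of $\mathcal E(y)$ subject to $\int_0^ty=1$.

\begin{proposition}\label{prop:cap}
The function $u^{\lin}$ is positive and continuous, and for all $t>0$
$$\int_0^tu^{\lin}(s)\,ds=\Capa(t).$$
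\end{proposition}

The algorithm with the linear price is the decimation rule of Fisher, Le Doussal and Monthus \cite{fisher}, and the last step in the proof of Proposition~\ref{prop:cap} is an identity of Krein \cite[Chapter IV]{krein}. The constant $\lambda$ arises from comparing the two limits.

\begin{proposition}\label{prop:ineq}
As $t\to\infty$, we have $G(t)\sim c_1\sqrt t$ and $\Capa(t)\sim c_2\sqrt t$. For every $t>0$,
$$G(t)\le\lambda\Capa(t/\lambda).$$
\end{proposition}

\subsection{Logarithmic cost.} The comparison that prompted the question in \cite{os} uses the cost $\log|x-y|$. This cost is not in $\mathcal H$, but the same constant applies.

\begin{corollary}\label{cor:log}
For $h(r)=\log r$,
$$\limsup_{n\to\infty}\frac1n\,\E\big(\Greedy_h(X,Y)-W_h(X,Y)\big)\le\log\lambda=0.2059\dots$$
\end{corollary}

\section{Proof of Theorem 1}

We use Theorem~\ref{thm:exact} and Propositions~\ref{prop:cap} and~\ref{prop:ineq}. Their proofs, given in \S4, do not depend on Theorem~\ref{thm:main}.

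\begin{proof}
Fix $0<\delta<1$ and put $\eta=(1+\delta)^2$ and $\Lambda=\eta\lambda$. We begin in the rescaled model.

\smallskip
\textit{Step 1. Long edges.} We claim that there is $t_0=t_0(\delta)$ such that
\begin{equation}\label{eq:long}
U_n^{\gr}(\Lambda t)\le U_n^{\lin}(t)\qquad\mbox{for all }t\ge t_0\mbox{ and all }n.
\end{equation}
For nonnegative sequences, write $a\preceq b$ if every partial sum of $a$ is at most the corresponding partial sum of $b$. This relation is preserved by convolution with a nonnegative sequence. It therefore passes to all convolution powers, and to the coefficients of the hyperbolic sines in \eqref{eq:exact}. So it suffices to prove
\begin{equation}\label{eq:partial}
\sum_{m\le x}a_m^{\gr}(\Lambda t)\le\sum_{m\le x}a_m^{\lin}(t)\qquad\mbox{for all }x,
\end{equation}
where $m$ runs over odd integers.

Let $x_0=2(1+\delta)\lambda t$ and $s_0=(1+\delta)(1+\delta/2)\lambda t$, so that $t<s_0<\Lambda t$. If $m\le x_0$ and $s\ge s_0$, the logarithmic derivative of the density of $S_m$ at $s$ is
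$$\frac{m-1}{s}-2\le\frac{2}{1+\delta/2}-2<0.$$
Since $\Lambda t-s_0$ is a fixed positive multiple of $t$, there is $b=b(\delta)>0$ with
\begin{equation}\label{eq:gamma}
\P(S_m>\Lambda t)\le e^{-bt}\,\P(S_m>s_0)\le e^{-bt}\,\P(S_m>t)\qquad(m\le x_0).
\end{equation}
The term $k=1$ gives $a_m^{\lin}(t)\ge2\,\P(M=m)\,\P(S_m>t)$, and $\P(M=m)\ge cm^{-3/2}$ for odd $m$ with an absolute $c>0$. By \eqref{eq:gr} and \eqref{eq:gamma}, for large $t$ we have $a_m^{\gr}(\Lambda t)\le a_m^{\lin}(t)$ for all $m\le x_0$. This proves \eqref{eq:partial} for $x\le x_0$.

For $x>x_0$, let
$$H(x)=\sum_{m\le x,\ m\ \mathrm{odd}}\frac1m=\frac12\log(2x)+\frac\gamma2+o(1).$$
By \eqref{eq:gamma}, the left side of \eqref{eq:partial} is at most $H(x)-(1-e^{-bt})H(x_0)$. The numbers $1/m-a_m^{\lin}(t)$ are nonnegative and sum to $-\log u^{\lin}(t)$, so the right side is at least $H(x)+\log u^{\lin}(t)$.

The function $u^{\lin}$ is monotone and its integral is asymptotic to $c_2\sqrt t$, whence $u^{\lin}(t)\sim c_2/(2\sqrt t)$. Since $c_2^{-2}=\lambda e^\gamma$,
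$$-\log u^{\lin}(t)=\frac12\log(4\lambda t)+\frac\gamma2+o(1)=(1-e^{-bt})H(x_0)-\frac12\log(1+\delta)+o(1).$$
This proves \eqref{eq:partial} for all $x>x_0$ once $t$ is large, and \eqref{eq:long} follows.

\smallskip
\textit{Step 2. Short edges.} The monotone functions $U_n^{\gr}/n$ and $U_n^{\lin}/n$ converge pointwise to positive continuous limits. The convergence is thus uniform on $[0,\Lambda t_0]$, and both $G_n/(nG)$ and $O_n/(n\Capa)$ tend to $1$ uniformly on $(0,\Lambda t_0]$. By Proposition~\ref{prop:ineq}, for $n\ge n_0(\delta)$ and $t\le\Lambda t_0$,
$$G_n(t)\le\eta\lambda\,O_n(t/\lambda)=\eta\int_0^tU_n^{\lin}(s/\lambda)\,ds\le\eta\int_0^tU_n^{\lin}(s/\Lambda)\,ds.$$
By \eqref{eq:long}, the inequality between the outer terms persists for $t>\Lambda t_0$. Hence
\begin{equation}\label{eq:all}
G_n(t)\le\eta\Lambda\,O_n(t/\Lambda)\le\eta^2\lambda\,O_n(t/\lambda)\qquad(0<t\le\infty,\ n\ge n_0).
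\end{equation}
Note that $\lambda O_n(t/\lambda)$ is the expected optimal cost for $\min(r,t)$ after dilating the points by $\lambda$.

\smallskip
\textit{Step 3. General costs.} Any $h\in\mathcal H$ can be written as $h(r)=\int\min(r,t)\,\sigma(dt)$, where $\sigma$ is the measure on $(0,\infty]$ for which $\sigma((r,\infty])$ is the right derivative of $h$ at $r$. The greedy cost for $h$ is the integral of the truncated greedy costs. The optimal cost for $h$ is at least the integral of the truncated optimal costs. Integrating \eqref{eq:all} gives the desired inequality in the rescaled model, with the factor $\eta^2$, for all $h\in\mathcal H$.

Apply this to $h(r/n)$. This amounts to multiplying $X$ and $Y$ by the independent factor $R=S_{2n+1}/n$, which does not change the greedy matching. Since
\begin{equation}\label{eq:scale}
\min(1,R)\,h(r)\le h(Rr)\le\max(1,R)\,h(r),
\end{equation}
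we obtain
$$\E\Greedy_h(X,Y)\le\eta^2\,\frac{\E\max(1,R)}{\E\min(1,R)}\cdot\E\,W_h(\lambda X,\lambda Y).$$
The fraction tends to $1$, the threshold $n_0(\delta)$ is independent of $h$, and $\delta$ is arbitrary. This proves the inequality.

\smallskip
\textit{Step 4. Sharpness.} Suppose the statement holds with $\lambda'$ in place of $\lambda$. Take $h(r)=\min(nr,t)$ and let $n\to\infty$. By \eqref{eq:scale}, \eqref{eq:limit} and Proposition~\ref{prop:cap}, we get $G(t)\le\lambda'\Capa(t/\lambda')$. Letting $t\to\infty$ gives $c_1\le c_2\sqrt{\lambda'}$, that is, $\lambda'\ge\lambda$.
\end{proof}

\section{Proofs of the Remaining Results}

\subsection{Proof of Theorem 2}
\begin{proof}
Both $L$ and $D_h$ are invariant under reversing the gaps and strictly increasing in the first gap. For independent gaps with densities, prices therefore have no atoms, and disjoint stretches of gaps almost surely have different prices. In particular there are no ties.

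Say that a point \emph{survives $t$} if it is not removed at a price $\le t$. Since prices are nondecreasing, these are the points present at the first moment when no pair of neighbors has price $\le t$. As long as $z_i$ is present, the algorithm on $z_0,\dots,z_k$ merely interleaves its runs on $z_0,\dots,z_i$ and on $z_i,\dots,z_k$. Consequently
\begin{equation}\label{eq:split}
z_i\mbox{ survives }t\iff z_i\mbox{ survives }t\mbox{ both in }z_0,\dots,z_i\mbox{ and in }z_i,\dots,z_k.
\end{equation}

Fix $0<w<1$, and write $\varphi=\E w^M$ and $\omega_k=w^{M_1+\dots+M_k}$. The first step of the random walk gives $\varphi=w(1+\varphi^2)/2$, and so
\begin{equation}\label{eq:phi}
2\artanh\varphi=\artanh w,\qquad\frac{\varphi^2}{(1-\varphi^2)^2}=\frac{w^2}{4(1-w^2)}.
\end{equation}

\smallskip
\textit{Step 1. Cyclic shifts.} Call a sequence of $k$ gaps, $k$ odd, a \emph{block} if the algorithm on $z_0,\dots,z_k$ removes $z_0$ together with $z_k$. We claim that almost surely exactly one cyclic shift of $(T_1,\dots,T_k)$ is a block, and that its price is $\zeta_k$.

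Cut the circle at a point $z$, obtaining a chain whose two ends are copies of $z$. As long as $z$ and at least two other points are present, the algorithms on the circle and on the chain compare the same pairs and make the same choice. If $z$ is the last point left on the circle, the two ends are thus removed together. Otherwise one end is removed with an interior point. This proves the claim.

Define a finite measure without atoms on $(0,\infty)$ by
$$\nu(I)=\sum_{k\ \mathrm{odd}}\E\big[\omega_k;\ (T_1,\dots,T_k)\mbox{ is a block with price in }I\big].$$
All cyclic shifts have the same law, so $\nu(I)=\sum_{k\ \mathrm{odd}}k^{-1}\E[\omega_k;\zeta_k\in I]$. The total mass is $\artanh\varphi$, and
$$A:=2\nu((t,\infty))=\sum_{m\ \mathrm{odd}}a_m(t)w^m.$$
For $t=0$ this equals $\artanh w$ by \eqref{eq:phi}, which shows that $a_m(0)=1/m$.

\smallskip
\textit{Step 2. One chain.} Let $z_0,z_1,\dots$ have gaps $T_1,T_2,\dots$ and put
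$$F_\pm(t)=\sum_{k\ge0}(\pm1)^k\,\E\big[\omega_k;\ z_0\mbox{ survives }t\mbox{ in }z_0,\dots,z_k\big].$$
By the interleaving property, $z_0$ is removed together with $z_j$ at price $s$ exactly when $(T_1,\dots,T_j)$ is a block of price $s$ and $z_j$ survives $s$ in $z_j,\dots,z_k$. The two conditions involve independent gaps, and $j$ is odd. Hence
$$F_\pm(t)=\frac1{1\mp\varphi}\mp\int_{(0,t]}F_\pm(s)\,\nu(ds).$$
As $\nu$ is finite and has no atoms, the only bounded solution is
\begin{equation}\label{eq:F}
F_\pm(t)=\frac{e^{\mp\nu((0,t])}}{1\mp\varphi}.
\end{equation}
Using $2\nu((0,t])=2\artanh\varphi-A$, we find $F_\pm(t)^2=e^{\pm A}/(1-\varphi^2)$.

Let $N_k$ be the number of points of $z_0,\dots,z_k$ that survive $t$. By \eqref{eq:split} and reversal symmetry, $\sum_k(\pm1)^k\E[\omega_kN_k]=F_\pm(t)^2$. Therefore
\begin{equation}\label{eq:chain}
\sum_{k\ \mathrm{odd}}\E\Big[\omega_k\,\frac{N_k}2\Big]=\frac{\sinh A}{2(1-\varphi^2)}.
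\end{equation}
For odd $k$, the quantity $N_k/2$ is the number of prices larger than $t$ paid on the chain.

\smallskip
\textit{Step 3. All chains.} Give each step of a walk the weight $w/2$. Consider a walk from $0$ to $0$ that reaches height $j\ge1$, and its chain between heights $j-1$ and $j$. The walk decomposes uniquely into three parts:
\begin{enumerate}
\item a first passage from $0$ to $j$, of total weight $\varphi^j$;
\item an odd number of first passages by one unit, alternately down and up, which are the gaps of the chain;
\item a path from $j-1$ to $0$ that stays below $j$.
\end{enumerate}
The third part, together with the step preceding it, is a reversed first passage from $0$ to $j$. Its total weight is thus $2\varphi^j/w$. Summing over $j\ge1$ and doubling for the chains below $0$, the first and third parts contribute $4\varphi^2/(w(1-\varphi^2))$. By \eqref{eq:chain} and \eqref{eq:phi},
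$$\sum_{n\ge1}\binom{2n}n\frac{w^{2n}}{4^n}\,U_n(t)=\frac{2\varphi^2\sinh A}{w(1-\varphi^2)^2}=\frac{w\,\sinh A}{2(1-w^2)}.$$
Since $\sinh A$ is odd in $w$, comparing coefficients gives \eqref{eq:exact}.

\smallskip
\textit{Step 4. The limit.} We have $A=\artanh w-2\nu((0,t])\ge0$. As $w\uparrow1$, monotone convergence gives $e^{-2\nu((0,t])}\to u(t)$, and so $\sqrt{1-w}\,\sinh A\to u(t)/\sqrt2$. Karamata's Tauberian theorem \cite[XIII.5]{feller} says that if $b_j\ge0$ and $\sqrt{1-w}\sum b_jw^j\to\ell\in[0,\infty)$, then $N^{-1/2}\sum_{j<N}b_j\to2\ell/\sqrt\pi$. Together with $2^{2n-1}/\binom{2n}n\sim\sqrt{\pi n}/2$, this proves \eqref{eq:limit}.
\end{proof}

\subsection{Proof of Corollary 2}

\begin{lemma}
There is a constant $C$ such that $U_n^{\gr}(t)\le Cn/\sqrt t$ for all $n$ and $t>0$.
\end{lemma}

\begin{proof}
Take $w=1-1/(2n)$, so that $w^j\ge1/e$ for $j<2n$. By \eqref{eq:gr},
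$$A=\int_t^\infty\frac{e^{-2x}\sinh(2wx)}{x}\,dx\le\int_t^\infty\frac{dx}{2x(1+x/n)}=\frac12\log\Big(1+\frac nt\Big).$$
Hence $\sinh A\le\frac12\sqrt{n/t}$. The sum in \eqref{eq:exact} is at most $e\sinh A$, and the factor in front of it is $O(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
Since $\zeta_k\le(T_1+\dots+T_k)^p$, we have $a_m^h(t)\le a_m^{\gr}(t^{1/p})$. By \eqref{eq:exact} and the Lemma,
$$U_n^h(t)\le U_n^{\gr}(t^{1/p})\le n\min(1,Ct^{-1/(2p)}).$$
The integrals of the first two functions are the expected optimal and greedy costs in the rescaled model. Dominated convergence gives the formula for $\beta_p$ and shows that $n^{p-1}\E\Greedy_p\to\kappa_p$. Corollary~\ref{cor:power} then gives $\kappa_p\le\lambda^p\beta_p$. Finally, $\zeta_3<(T_1+T_2+T_3)^p$ when the three gaps are nearly equal. Hence $u^h(t)<u^{\gr}(t^{1/p})$ on an interval, and $\beta_p<\kappa_p$.
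\end{proof}

\subsection{Proof of Proposition 2}
\begin{proof}
Let $Z_0=0$ and $Z_j=T_1-T_2+\dots\pm T_j$. Let $q(t)$ be the probability that the first value of $Z$ outside $[0,t]$ is larger than $t$; we then say that $Z$ exits at the top. Note that $q(t)\ge\P(T_1>t)>0$.

\smallskip
\textit{Step 1. We have $u^{\lin}=q^2$.} For the linear cost it is optimal to match consecutive points of a chain, since every odd-numbered gap must be crossed. The price of two neighbors is therefore the value of $Z$ at the odd index minus its value at the even index.

Between two neighbors, $Z$ stays above the value at the even index and below the value at the odd index. This is true initially. It is preserved at each step because the pair removed is cheaper than the pairs adjacent to it. In particular, the price of a pair is at least each gap it encloses.

Suppose the chain has two consecutive gaps larger than $t$, so that the point between them survives $t$. If $z_0$ survives $t$, it then has a neighbor $z_j$ with $Z_j>t$, and $Z\ge0$ up to time $j$. So $Z$ exits at the top. If instead $z_0$ is removed with $z_j$ at a price $Z_j\le t$, then $z_j$ has another neighbor $z_l$, and $Z_j-Z_l>Z_j$. Thus $Z_l<0$ while $Z\le t$ up to time $l$, and $Z$ exits at the bottom.

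By \eqref{eq:F}, $e^{-\nu((0,t])}=(1-\varphi)F_+(t)$. This is the probability that $z_0$ survives $t$ in a chain that has $k$ gaps with probability $(1-\varphi)\varphi^k$, the gaps being independent with their law reweighted by $w^M/\varphi$. As $w\uparrow1$, the number of gaps tends to infinity in probability and their law tends to that of $T$ in total variation. Survival is decided once two consecutive gaps larger than $t$ have appeared, so the probability tends to $q(t)$. Hence $u^{\lin}=q^2>0$. The series in \eqref{eq:limit} is therefore finite, and it is continuous in $t$ because the $\zeta_k$ have no atoms.

\smallskip
\textit{Step 2. An integral equation.} Let $f$ be the density of $T$. Its Laplace transform is $\varphi$ evaluated at $w=2/(2+s)$. By \eqref{eq:phi}, the transform of $\sum_{k\ge1}f^{*k}$ is
\begin{equation}\label{eq:laplace}
\frac{\varphi}{1-\varphi}=\frac12\Big(\sqrt{1+\frac4s}-1\Big)=\frac1{2\pi}\int_0^4\sqrt{\frac{4-r}r}\,\frac{dr}{s+r},
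\end{equation}
the last equality being the Stieltjes transform of the Marchenko--Pastur law. Thus $\sum_{k\ge1}f^{*k}=K$ on $(0,\infty)$.

For $x\in[0,t]$, let $P(x)$ and $Q(x)$ be the probabilities that $x+Z$ and $x-Z$, respectively, exit $[0,t]$ at the top. Conditioning on $T_1$,
$$Q(x)=\int_0^xf(x-x')P(x')\,dx',\qquad1-P(x)=\int_x^tf(x'-x)(1-Q(x'))\,dx'.$$
Put $y_t=P-Q$. Substitute $P=y_t+Q$ and $1-Q=y_t+(1-P)$, and iterate. This gives
$$Q(x)=\int_0^xK(x-x')y_t(x')\,dx',\qquad1-P(x)=\int_x^tK(x-x')y_t(x')\,dx'.$$
Extend $y_t$ by zero and add the two equations to get
\begin{equation}\label{eq:krein}
y_t+K*y_t=1\qquad\mbox{on }[0,t].
\end{equation}
The kernel $K$ is a mixture of the positive definite kernels $e^{-r|x|}$. So \eqref{eq:krein} has only one solution, and the Cauchy--Schwarz inequality for $\mathcal E$ gives $\Capa(t)=\int_0^ty_t$. By uniqueness $y_t$ is symmetric about $t/2$, whence $y_t(t)=y_t(0)=q(t)$.

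\smallskip
\textit{Step 3. Krein's identity.} Let $s<t$. Evaluate $\int y_t\,(y_s+K*y_s)$ once using \eqref{eq:krein} for $t$ and once using \eqref{eq:krein} for $s$. The result is
$$\Capa(t)-\Capa(s)=\int_s^ty_t(x)\,\big(1-K*y_s(x)\big)\,dx.$$
Since $|y_s|,|y_t|\le1$ and $K$ is Lipschitz, both factors are Lipschitz in $x$, uniformly for bounded $t$. The integrand is thus $q(t)q(s)+O(t-s)$. It follows that $\Capa'=q^2$, and clearly $\Capa(0+)=0$.
\end{proof}

\subsection{Proof of Proposition 3}

\begin{lemma}
For all $t>0$ we have $\Capa(t)\le c_2\sqrt t$ and
$$\frac1{\Capa(t)}\le\min\Big\{\frac1t+1,\ \ \frac{8}{3\sqrt{\pi t}}+\frac1{2\sqrt\pi\,t^{3/2}},\ \ \frac1{c_2\sqrt t}+\frac{0.122}t+\frac{1.235}{t^{3/2}}\Big\}.$$
\end{lemma}

\begin{proof}
We compare $K$ with a Riesz kernel. Let $\theta(r)=1-\sqrt{(1-r/4)_+}$ and
$$j(x)=\frac1{\sqrt{\pi|x|}}-K(x)=\frac1\pi\int_0^\infty e^{-r|x|}\,\frac{\theta(r)}{\sqrt r}\,dr\ge0,\qquad J(x)=\int_x^\infty j.$$
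By \eqref{eq:laplace}, the Laplace transform of $j$ tends to $1/2$ as $s\to0$, so $\int_{\mathbb R}j=1$. From $\theta(r)\le r/4$ we get $J(x)\le1/(4\sqrt{\pi x})$. If $\mathcal R$ denotes the quadratic form with kernel $(\pi|x-x'|)^{-1/2}$, then
\begin{equation}\label{eq:energy}
\mathcal E(y)=\mathcal R(y)+\int y^2-\iint j(x-x')y(x)y(x')\ \ge\ \mathcal R(y).
\end{equation}
We use the classical identity \cite{polya}
$$\int_0^t\frac{dx'}{|x-x'|^{1/2}\,(x'(t-x'))^{1/4}}=\pi\sqrt2\qquad(0\le x\le t).$$
Let $B=\Gamma(3/4)^2/\Gamma(3/2)=1.69442\dots$ and $\rho(x)=(x(t-x))^{-1/4}/(B\sqrt t)$. This is a probability density whose Riesz potential on $[0,t]$ is the constant $\sqrt{2\pi}/(B\sqrt t)=1/(c_2\sqrt t)$. If $\int y=1$, then $\mathcal R(y)=\mathcal R(\rho)+\mathcal R(y-\rho)\ge1/(c_2\sqrt t)$. With \eqref{eq:energy}, this proves $\Capa(t)\le c_2\sqrt t$.

The first upper bound follows by taking $y=1/t$, because $K\le1$. For the same $y$, formula \eqref{eq:energy} reads
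$$\mathcal E(y)=\frac8{3\sqrt{\pi t}}+\frac2{t^2}\int_0^tJ.$$
The second bound follows once we know that
$$\frac12\sqrt{\frac t\pi}-2\int_0^tJ=\frac2\pi\int_0^\infty(1-e^{-tr})\,\frac{r/8-\theta(r)}{r^{5/2}}\,dr$$
is nonnegative. The fraction in the integral is negative for $r<8$ and positive for $r>8$. Its integral over $(0,\infty)$ is $0$, since its primitive
$$-\tfrac14r^{-1/2}+\tfrac23r^{-3/2}\big(1-(1-r/4)_+^{3/2}\big)$$
vanishes at $0$ and at $\infty$. As $1-e^{-tr}$ increases in $r$, the claim follows.

For the third bound take $y=\rho$. We have $\int\rho^2=\pi/(B^2t)$ and $\rho\ge\mu/t$, where $\mu=\sqrt2/B=0.83462\dots$ Therefore $\rho(x)\rho(x')\ge(\mu/t)(\rho(x)+\rho(x')-\mu/t)$, and
\begin{align*}
\iint j(x-x')\rho(x)\rho(x')&\ge\frac\mu t\int_0^t\Big(2\rho(x)-\frac\mu t\Big)\big(1-J(x)-J(t-x)\big)\,dx\\
&\ge\frac\mu t\Big(2-\mu-4\int_0^t\rho J\Big)\ \ge\ \frac\mu t\Big(2-\mu-\frac1{c_2\sqrt t}\Big).
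\end{align*}
The last step uses the bound on $J$ and the value of the potential at $0$. Insert this in \eqref{eq:energy}, and note that $\pi/B^2-\mu(2-\mu)<0.122$ and $\mu/c_2<1.235$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ineq}]
The Lemma gives $\Capa(t)\sim c_2\sqrt t$. The identity
$$\int_0^z\frac{1-e^{-x}}x\,dx=\gamma+\log z+\int_z^\infty\frac{e^{-x}}x\,dx$$
shows that $u^{\gr}(t)\le c_1/(2\sqrt t)$, with asymptotic equality. Thus $G(t)\sim c_1\sqrt t$.

The function $z/(1-e^{-z})$ is convex, equals $1$ at $0$, and is below $7/3$ at $2$. It is therefore at most $1+2z/3$ on $[0,2]$. By \eqref{eq:gr}, $u^{\gr}(t)\le(1+8t/3)^{-3/4}$ for $t\le1/2$, and so
\begin{equation}\label{eq:small}
G(t)\le\tfrac32\big((1+8t/3)^{1/4}-1\big)\qquad(t\le1/2).
\end{equation}
In particular $G(1/2)<0.354$, while $c_1/\sqrt2>0.529$. It follows that
\begin{equation}\label{eq:large}
G(t)\le c_1\sqrt t-0.175\qquad(t\ge1/2).
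\end{equation}
We must show that $\Phi(t)=G(t)/(\lambda\Capa(t/\lambda))$ is at most $1$. The three bounds of the Lemma, applied at $t/\lambda$, cover three ranges. Write $v=t^{-1/2}$.

\smallskip
\textit{Case $t\le1/2$.} It suffices to show $t/G(t)\ge1+t/\lambda$. Let $r=(1+8t/3)^{1/4}$, so that $1<r<1.236$. By \eqref{eq:small} and $3/(2\lambda)<1.221$,
$$\frac t{G(t)}-1-\frac t\lambda\ge\frac{r-1}4\Big(r^2+2r+3-1.221\,(r^3+r^2+r+1)\Big).$$
The last factor decreases for $r\ge1$ and exceeds $0.09$ at $r=1.236$.

\smallskip
\textit{Case $1/2\le t\le100$.} By \eqref{eq:large} and the second bound,
$$\Phi(t)\le(1.358+0.313\,v^2)(0.75-0.175\,v).$$
The second derivative of this cubic is $0.313\,(1.5-1.05\,v)$, so it is convex on $[0.1,\sqrt2]$. At both endpoints it is smaller than $0.998$.

\smallskip
\textit{Case $t\ge100$.} By \eqref{eq:large}, the third bound and $v\le0.1$,
$$\Phi(t)\le\Big(\frac1{c_1}+0.122\,v+1.37\,v^2\Big)(c_1-0.175\,v)\le1+\Big(0.26\,c_1-\frac{0.175}{c_1}\Big)v<1.\qedhere$$
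\end{proof}

\subsection{Proof of Corollary 3}
\begin{proof}
The difference of the two costs is invariant under dilations, so we work in the rescaled model. Since $\log r=\int_0^\infty(\min(r,t)-\min(1,t))\,t^{-2}dt$,
$$\E\big(\Greedy_h-W_h\big)\le\int_0^\infty\frac{G_n(t)-O_n(t)}{t^2}\,dt.$$
The left endpoint of an edge shorter than $t$ is followed by a spacing shorter than $t$. The expected number of such spacings is at most $4nt$, and so
$$0\le G_n(t)-O_n(t)\le nt-O_n(t)\le4nt^2.$$
The Lemma in \S4.2 also gives $G_n(t)\le2Cn\sqrt t$. Dominated convergence and Proposition~\ref{prop:ineq} now bound the upper limit in the corollary by
$$\int_0^\infty\frac{G(t)-\Capa(t)}{t^2}\,dt\le\int_0^\infty\Big(\frac{\Capa(t/\lambda)}{t/\lambda}-\frac{\Capa(t)}t\Big)\frac{dt}t.$$
The function $\Capa(t)/t$ tends to $1$ at $0$ and to $0$ at $\infty$. By Frullani's formula, the last integral equals $\log\lambda$.
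\end{proof}

\end{document}
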